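\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cW{\mathcal{W}}
\def\cG{\mathcal{G}}
\def\cU{\mathcal{U}}
\def\cO{\mathcal{O}}

\title[Elimination thresholds for TB-HIV/AIDS coinfection]{A TB-HIV/AIDS
coinfection model has no algebraic elimination threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 92D30, 34D23; Secondary: 14P10, 34E15, 93C15.}

\keywords{Tuberculosis, human immunodeficiency virus, coinfection,
global stability, reproduction number, semialgebraic set, treatment.}


\begin{document}

\begin{abstract}
We study elimination in the TB-HIV/AIDS coinfection model of Silva and Torres.
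We prove that the set of admissible parameters for which both infections die out
from every initial state is not semialgebraic. It disagrees with every
semialgebraic set on an open ball, on which the basic reproduction number can be
taken arbitrarily small. Hence no algebraic threshold is necessary and sufficient
for elimination over the whole parameter range. In particular, there is an open
set of parameters with no endemic equilibrium for which both infections persist,
in recurrent waves, from an open set of initial states. The parameters we construct
have widely separated rates and are not clinical estimates. If elimination is
instead required for all values of the three parameters that measure enhanced
susceptibility, then an exact threshold exists. We give it explicitly and show that,
for this purpose, a constant treatment is as good as any time-dependent one.
\end{abstract}

\maketitle

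% -------------------------------------------------------

\section{Introduction}

Tuberculosis (TB) and the human immunodeficiency virus (HIV) reinforce each other.
People living with HIV have a much higher risk of active TB, and TB is a major
cause of death among them \cite{Getahun,Kwan}. Public health programmes therefore
need to know under which conditions the two infections disappear together.

Many compartmental models address this question (see, e.g.,
\cite{Bhunu,Roeger,Sharomi,ST14,ST15}). We work with the model of Silva and
Torres \cite{ST15}, which includes antiretroviral therapy, TB reinfection, and two
ways of treating coinfected individuals. Its basic reproduction number is
$R_0=\max\{R_1,R_2\}$, where $R_1$ belongs to HIV and $R_2$ to TB. The disease-free
equilibrium is locally asymptotically stable when $R_0<1$. In \cite{ST15} its global
stability is treated only for the HIV sub-model. For a closely related model,
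the same authors observed that the usual sufficient condition for global stability
fails, and pointed to a backward bifurcation with a critical value $R_c<1$
\cite[Appendix~B]{ST14}.

For a broad class of models with one susceptible class and no reinfection, there is
always a globally stable equilibrium \cite{Earn}. With reinfection or coinfection,
endemic equilibria can exist when $R_0<1$, and bistability and oscillations can
occur (see, e.g., \cite{Chen,Feng,Gao,Martcheva,Sharomi}). The customary remedy is
to compute further quantities: invasion numbers at boundary equilibria, or the
value at which the last endemic equilibrium disappears, as in the eradication
threshold of \cite{Chen}. All these quantities are algebraic in the parameters,
and they can be produced by computer algebra (see, e.g., \cite{Avram,Brown}).

In this paper, we prove that this approach cannot be completed for the model of
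\cite{ST15}. Every semialgebraic criterion for elimination gives the wrong answer
on an open ball of admissible parameters, and the ball can be found where $R_0$ is
as small as we please (Theorem~\ref{thm:main}). One consequence is that both
infections can persist when no endemic equilibrium exists
(Corollary~\ref{cor:hidden}). These results concern criteria that are meant to hold
for all admissible parameters. They do not exclude criteria on smaller ranges,
and we give one that covers the parameter table of \cite{ST15}
(Proposition~\ref{prop:table}). We also show that a formula does exist if one asks
for elimination whatever the enhancement of susceptibility. The exact condition is
then $\max\{R_1,R_2,R_3\}\le1$, with an explicit $R_3$, and the best treatment
for this purpose is constant in time (Theorem~\ref{thm:control}).

Statements of algebraic unsolvability go back to Arnold \cite{Arnold}, who
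considered the local stability of degenerate equilibria of general polynomial
vector fields; see \cite{Ahmadi} for related complexity results. Here the equations
are prescribed, the equilibrium is hyperbolic, and the obstruction is global.
We know of no earlier result of this kind for a fixed epidemic model. The proof
uses delayed loss of stability (see, e.g., \cite{DeMaesschalck}), which is known
to produce recurrent outbreaks in slow--fast epidemic models \cite{Jardon,Li}.
It is also known that a minute inflow can suppress the delay \cite{Lobry}.
We construct parameters for which the survival of both infections depends on the
delay, with latent TB as the inflow. An inflow that is polynomially small in the
fast rate leads to elimination, while a sufficiently small one does not.
Polynomial inequalities cannot tell these two cases apart.

Section~\ref{sec:model} recalls the model and defines semialgebraic criteria.
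A five-dimensional limiting sub-model is studied in Section~\ref{sec:sub},
and the main theorem is proved in Section~\ref{sec:full}. Section~\ref{sec:control}
deals with treatment under unknown susceptibilities, and Section~\ref{sec:table}
with the numerical values of \cite{ST15}. Section~\ref{sec:final} states the
limits of the results and some open questions.

% -------------------------------------------------------

\section{Model formulation and basic properties}
\label{sec:model}

The model of \cite{ST15} has eleven classes. HIV-negative individuals are
susceptible ($S$), have latent TB ($L_T$), have active TB ($I_T$), or have
recovered from TB ($R$). HIV-positive individuals without current TB infection are
pre-AIDS ($I_H$), under HIV treatment ($C_H$), have AIDS ($A$), or have recovered
from TB ($R_H$). Coinfected individuals have latent TB ($L_{TH}$), active TB
($I_{TH}$), or active TB and AIDS ($A_T$). With $N$ the total population,
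the forces of infection are
\begin{gather*}
\lambda_T=\frac{\beta_1}{N}\left(I_T+I_{TH}+A_T\right),\\
\lambda_H=\frac{\beta_2}{N}\left[I_H+I_{TH}+L_{TH}+R_H+\eta_C C_H+\eta_A(A+A_T)\right],
\end{gather*}
and the equations are
\begin{equation}
\label{eq:model}
\begin{cases}
\dot S=\Lambda-(\lambda_T+\lambda_H+\mu)S,\\
\dot L_T=\lambda_T(S+\beta_1'R)-C_4L_T,\\
\dot I_T=k_1L_T-(C_5+\delta\lambda_H)I_T,\\
\dot R=\tau_1L_T+\tau_2I_T-(\beta_1'\lambda_T+\lambda_H+\mu)R,\\
\dot I_H=\lambda_H(S+R)-(C_1+\psi\lambda_T)I_H+\alpha_1A+\omega_1C_H,\\
\dot A=\rho_1I_H+\omega_2R_H-C_2A,\\
\dot C_H=\phi I_H+p\rho_2I_{TH}+r\tau_3L_{TH}-C_3C_H,\\
\dot L_{TH}=\beta_2'\lambda_TR_H-C_6L_{TH},\\
\dot I_{TH}=\delta\lambda_HI_T+\psi\lambda_TI_H+\alpha_2A_T+k_2L_{TH}-C_7I_{TH},\\
\dot R_H=q\rho_2I_{TH}+(1-r)\tau_3L_{TH}-(\beta_2'\lambda_T+\omega_2+\mu)R_H,\\
\dot A_T=(1-p-q)\rho_2I_{TH}-C_8A_T,
\end{cases}
\end{equation}
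where
\begin{align*}
C_1&=\rho_1+\phi+\mu, & C_2&=\alpha_1+\mu+d_A, & C_3&=\omega_1+\mu,\\
C_4&=k_1+\tau_1+\mu, & C_5&=\tau_2+\mu+d_T, & C_6&=k_2+\tau_3+\mu,\\
C_7&=\rho_2+\mu+d_T, & C_8&=\alpha_2+\mu+d_{TA}.
\end{align*}
Here $p$ is the fraction of $I_{TH}$ treated for both infections and $q$ the
fraction treated for TB alone. The parameters $\delta$, $\psi$ and $\beta_2'$
measure the enhanced susceptibility of individuals who already carry one infection.

Let $\Pi\subset\R^{28}$ be the set of \emph{admissible} parameter vectors:
all $28$ parameters are positive, and
\begin{gather*}
\eta_C\le1\le\eta_A,\qquad \beta_1'\le1,\qquad \delta,\psi,\beta_2'\ge1,\\
r<1,\qquad p+q\le0.95,\qquad k_1\le k_2,\qquad d_A\le d_{TA}.
\end{gather*}
The set $\Pi$ is convex and has nonempty interior. The incidence terms are
Lipschitz on $\R^{11}_+$ when extended by zero at $N=0$, and the compact set
\[
\Omega=\{\text{states in }\R^{11}_+ : N\le\Lambda/\mu\}
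\]
is positively invariant. When we vary the parameters, we measure the state in units
of $\Lambda/\mu$, so that $\Omega$ does not change.

\subsection{Elimination and recurrent waves}

The disease-free equilibrium is $\Xi_0=(\Lambda/\mu,0,\dots,0)$. The reproduction
numbers computed in \cite{ST15} can be written as
\[
R_1=\frac{\beta_2}{D}\left(1+\frac{\rho_1\eta_A}{C_2}+\frac{\phi\eta_C}{C_3}\right),
\qquad R_2=\frac{\beta_1k_1}{C_4C_5},\qquad R_0=\max\{R_1,R_2\},
\]
with $D=C_1-\rho_1\alpha_1/C_2-\phi\omega_1/C_3>0$. The Jacobian at $\Xi_0$ is block
triangular. Its $(I_H,A,C_H)$ block is Hurwitz if $R_1<1$, its $(L_T,I_T)$ block is
Hurwitz if $R_2<1$, and the whole matrix is Hurwitz if $R_0<1$ \cite{ST15,vdDW}.
These two blocks have nonnegative off-diagonal entries.

Let $\cE\subset\Pi$ be the \emph{elimination set}, formed by the parameters for which
every solution in $\Omega$ tends to $\Xi_0$. Denote the number of coinfected
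individuals by
\[
y=L_{TH}+I_{TH}+A_T .
\]
Let $\cW\subset\Pi$ be the set of parameters with \emph{recurrent waves}, meaning that
\[
\liminf_{t\to\infty}C_H(t)>0,\qquad
0<\liminf_{t\to\infty}y(t)<\limsup_{t\to\infty}y(t)
\]
for a nonempty open set of initial states in $\Omega$. The sets $\cE$ and $\cW$
are disjoint.

\begin{lemma}
\label{lem:open}
The set $\cE\cap\{R_0<1\}$ is relatively open in $\Pi$.
\end{lemma}

\begin{proof}
Take a parameter in this set. A quadratic Lyapunov function for the Jacobian gives
a neighborhood of $\Xi_0$ that is attracted to $\Xi_0$ for all nearby parameters.
Each solution enters this neighborhood. By continuous dependence and compactness
of $\Omega$, the same is true for all nearby parameters.
\end{proof}

\subsection{Semialgebraic criteria}

A subset of $\R^d$ is \emph{semialgebraic} if it is a finite Boolean combination of
sets defined by polynomial inequalities. A function is semialgebraic if its graph is.
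We use two standard facts \cite[Chapter~2]{BCR}. First, by the Tarski--Seidenberg
theorem, a set defined from polynomial inequalities by Boolean operations and
quantifiers over finitely many real variables is semialgebraic. In particular,
interiors and closures of semialgebraic sets are semialgebraic. Second,
a semialgebraic set with empty interior is nowhere dense.

\begin{remark}
\label{rem:tools}
The first fact covers the usual tools for \eqref{eq:model}. Spectral radii of
next-generation matrices, invasion numbers at equilibria and saddle-node values are
semialgebraic functions of the parameters. The existence, number and linear stability
of equilibria are semialgebraic conditions. So is the existence of a polynomial
Lyapunov function of a given degree.
\end{remark}

\begin{lemma}
\label{lem:horn}
Let $G\subset\R^2$ be semialgebraic. There exist $\gamma_0>1$ and an integer $k\ge3$
such that the set
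$\{(\gamma,\varepsilon):\gamma\ge\gamma_0,\ 0<\varepsilon\le\gamma^{-k}\}$
is either contained in $G$ or disjoint from $G$.
\end{lemma}

\begin{proof}
Membership in $G$ is decided by the signs of finitely many nonzero polynomials.
Write each as $\varepsilon^j\left(a(\gamma)+\varepsilon b(\gamma,\varepsilon)\right)$
with $a\not\equiv0$. Take $k\ge3$ larger than the degrees of all the polynomials $b$.
As $\gamma\to\infty$, we have $\varepsilon b\to0$ uniformly for
$0<\varepsilon\le\gamma^{-k}$, while $a$ has constant sign and stays away from zero.
Thus all the signs are constant once $\gamma_0$ is large.
\end{proof}

% -------------------------------------------------------

\section{Analysis of a limiting sub-model}
\label{sec:sub}

The following system will arise from \eqref{eq:model} with $x=I_H$, $z=R_H$ and
$w=C_H$. It depends on $m\ge1000$, on a small $\theta>0$ and on a large $\gamma$.
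Put $\omega=\theta^{-2}$ and
\begin{equation}
\label{eq:notation}
\begin{gathered}
P=x+y+z,\qquad M=S+P+w,\qquad n=\frac{20S(P+w)}{M},\\
X=\frac{P}{\theta M},\qquad Y=\frac{y}{\theta M}.
\end{gathered}
\end{equation}
The sub-model is
\begin{equation}
\label{eq:sub}
\begin{cases}
\dot S=1-S-n,\\
\dot x=n-mx-\gamma xY,\\
\dot y=\gamma y(X-Y-1)-(\omega+1)y,\\
\dot z=\gamma y-\gamma zY-(\omega+1)z,\\
\dot w=\omega y-w.
\end{cases}
\end{equation}
Since $y(X-Y)=(x+z)Y$, we have
\begin{equation}
\label{eq:PM}
\dot P=n-mx-(\omega+1)(y+z),\qquad \dot M=1-M-(m-1)x-\omega z.
\end{equation}
The compact convex set
\[
\Delta=\{(S,x,y,z,w)\in\R^5_+ : S\ge1/23,\ M\le1\}
\]
is positively invariant. On it, $1/23\le M\le1$ and $n\le20(P+w)\le20M$.
The rate $\gamma$ does not appear in \eqref{eq:PM}, so $X$ is Lipschitz in time
with a constant independent of $\gamma$.

The number of coinfected individuals can grow only when $X>1$. We show that, after
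each wave, it falls so low that the next wave does not begin until $X\approx2$.
The wave then sends enough individuals to the long-lived class $w$ to sustain HIV.
Let $B\subset\Delta$ be the compact set defined by the four inequalities
\begin{equation}
\label{eq:B}
P\le\theta^{5/4},\qquad w\ge\frac1{100},\qquad
\exp\left(-2\gamma\theta^{3/2}\right)\le y\le\gamma^{-3}.
\end{equation}
It has nonempty interior when $\gamma$ is large.

\begin{lemma}
\label{lem:cycle}
Let $m\ge1000$. If $\theta$ is sufficiently small and $\gamma$ is sufficiently large
in terms of $\theta$, then every solution of \eqref{eq:sub} that starts in $B$ has a
time $t_2\in[\theta^{3/2},1]$ at which the inequalities \eqref{eq:B} hold strictly.
Moreover, $\max_{[0,t_2]}y>\theta/50$.
\end{lemma}

\begin{proof}
In this proof, $O$ and $o$ refer to $\theta\to0$ with $m$ fixed, and are uniform over
initial states in $B$. Finitely many explicit quantities below tend to zero as
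$\gamma\to\infty$ with $\theta$ fixed. We take $\gamma$ so large that each of them is
at most $\theta^4$.

Let $M_0$, $n_0$, $w_0$ be the initial values of $M$, $n$, $w$, and put
$T=\theta M_0/n_0$. Since $1/115\le n_0\le20M_0$, we have $\theta/20\le T\le115\theta$.
Integration of \eqref{eq:PM} shows that $P$ and $(\omega+1)\int_0^t(y+z)$ are
$O(\theta)$ on $[0,4T]$. Hence $S$ and $w$ change by $O(\theta)$, and on this interval
\begin{equation}
\label{eq:slow}
M=M_0(1+O(\theta)),\qquad n=n_0(1+O(\theta)),\qquad w=w_0(1+O(\theta)).
\end{equation}

\emph{Step 1: the quiet phase.} Let $t_1$ be the first time at which $y=\gamma^{-2}$,
or $t_1=3T$ if there is no such time in $[0,3T]$. On $[0,t_1]$ we have
\[
\frac{d}{dt}(y+z)=\gamma xY-(\omega+1)(y+z),\qquad
\gamma xY\le\frac{23}{\theta\gamma}.
\]
Therefore $(\omega+1)\int_0^t(y+z)\le\theta^{5/4}+\theta^4$. By \eqref{eq:PM} and
\eqref{eq:slow}, $P(t)=n_0t+o(\theta)$, that is, $X(t)=t/T+o(1)$. Also $Y=o(1)$.
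The equation for $y$ now gives
\begin{equation}
\label{eq:entryexit}
\frac1\gamma\ln\frac{y(t_1)}{y(0)}=t_1\left(\frac{t_1}{2T}-1+o(1)\right).
\end{equation}
By \eqref{eq:B}, the left side is at most $2\theta^{3/2}=o(T)$. This excludes
$t_1=3T$. So $y(t_1)=\gamma^{-2}>y(0)$, and the left side is also positive.
Together, the two bounds give
\[
t_1=(2+o(1))T,\qquad X(t_1)=2+o(1).
\]

\emph{Step 2: the wave.} Put $t_2=t_1+\theta^{3/2}\le4T$ and $h=\gamma^{-1/2}$.
By the Lipschitz property, $X\ge7/4$ on $[t_1,t_1+2h]$. On this interval,
$y\le\theta/46$ implies $Y\le1/2$ and so $\dot y\ge\gamma y/8$. Since
$\gamma^{-2}e^{\gamma h/8}>1$, it follows that $y\ge\theta/46$ on $[t_1+h,t_1+2h]$.
This proves the last assertion of the lemma.

On $[t_1+h,t_1+2h]$ we have $\dot x\le20-\gamma x/46$, so $x(t_1+2h)\le\theta^4$.
As $\dot x\le20$, we obtain $x=O(\theta^{3/2})$ on $[t_1+2h,t_2]$. Write the first
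equation of \eqref{eq:PM} as
\[
\dot P=-(\omega+1)P+n+(\omega+1-m)x .
\]
In the variation of constants formula, $n$ contributes $O(\theta^2)$.
The last term contributes at most $2h(\omega+1)\le\theta^4$ from $[t_1,t_1+2h]$,
and $O(\theta^{3/2})$ from later times. Thus, for $0\le s\le\theta^{3/2}$,
\begin{equation}
\label{eq:decay}
P(t_1+s)=P(t_1)e^{-(\omega+1)s}+O(\theta^{3/2}),\qquad
X(t_1+s)=2e^{-(\omega+1)s}+o(1).
\end{equation}
Since $\omega\theta^{3/2}=\theta^{-1/2}$, we get $P(t_2)=O(\theta^{3/2})<\theta^{5/4}$,
and $X\le1/2$ on the second half of $[t_1,t_2]$. Hence
\[
y(t_2)\le\exp\left(-\gamma\theta^{3/2}/4\right)<\gamma^{-3}.
\]
Since $X\ge Y$, we always have $\dot y\ge-(\gamma+\omega+1)y$, and so
\[
y(t_2)\ge\gamma^{-2}\exp\left(-(\gamma+\omega+1)\theta^{3/2}\right)
>\exp\left(-2\gamma\theta^{3/2}\right).
\]

\emph{Step 3: the balance of $w$.} If $w_0>1/50$, then $w(t_2)>1/100$ by
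\eqref{eq:slow}. Assume $w_0\le1/50$. Then $P+w\le1/23\le S$ at time $0$,
so $n_0\ge10w_0$. Put $s_*=(\ln2)/(\omega+1)<\theta^{3/2}$. The equation for $y$ says
\[
Y=X-1-\frac{\omega+1}{\gamma}-\frac1\gamma\,\frac{d}{dt}\ln y .
\]
On $[t_1,t_1+s_*]$ the function $\ln y$ increases by at most $2\ln\gamma$.
By \eqref{eq:decay},
\[
\int_{t_1}^{t_1+s_*}Y\,dt\ge\frac{1-\ln2+o(1)}{\omega+1}.
\]
Using \eqref{eq:slow} and $t_2=(2+o(1))\theta M_0/n_0$, we conclude that
\[
w(t_2)-w_0=\int_0^{t_2}(\omega y-w)\,dt
\ge\theta M_0\left(1-\ln2-\frac{2w_0}{n_0}+o(1)\right).
\]
The right side is positive, because $2w_0/n_0\le1/5<1-\ln2$.
\end{proof}

% -------------------------------------------------------

\section{Analysis of the full model}
\label{sec:full}

Fix $m\ge1000$. Fix also $\theta\le1/44$, so small that Lemma~\ref{lem:cycle} applies
and $\omega=\theta^{-2}\ge m$. In this section, the constants implied by $O$ and the
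positive constants denoted by $c$ depend only on $m$ and $\theta$.

\subsection{A two-parameter family}

For $\gamma\ge\omega$ and $0<\varepsilon\le\gamma^{-3}$, define
$\pi(\gamma,\varepsilon)\in\Pi$ by
\begin{equation}
\label{eq:family}
\begin{gathered}
\Lambda=\mu=k_1=\tau_1=\tau_2=\tau_3=\alpha_1=\eta_A=\eta_C=\delta=\beta_1'=1,\\
r=\frac12,\qquad \beta_2=20,\qquad \rho_1=m-1,\qquad \omega_2=\omega,\\
\rho_2=2(\gamma+\omega),\qquad p=\frac{\omega}{\rho_2},\qquad q=\frac{\gamma}{\rho_2},
\qquad \beta_1=\varepsilon,\qquad \psi=\beta_2'=\frac{\gamma}{\theta\varepsilon},\\
\phi=\omega_1=d_T=\varepsilon^2,\qquad k_2=d_A=d_{TA}=\varepsilon^{-2},
\qquad \alpha_2=\varepsilon^{-4}.
\end{gathered}
\end{equation}
The map $\pi$ is rational, $p+q=1/2$, and
\begin{equation}
\label{eq:Rfamily}
R_1=\frac{20}{m}+O(\varepsilon^2),\qquad R_2\le\varepsilon .
\end{equation}
Put
\[
J=I_T+I_{TH}+A_T,\qquad f=\psi\lambda_T=\beta_2'\lambda_T=\frac{\gamma J}{\theta N}.
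\]
In $\Omega$ we have $N\le1$, $\lambda_H\le20$, $\lambda_T\le\varepsilon$ and
$f\le\gamma/\theta$. Hence
\begin{gather*}
\dot S\ge1-22S,\qquad \frac{d}{dt}(L_T+I_T+R)\le\varepsilon-(L_T+I_T+R),\\
\dot A\le m+\omega-\varepsilon^{-2}A,\qquad
\dot L_{TH}\le\frac\gamma\theta-\varepsilon^{-2}L_{TH},\qquad
\dot A_T\le2\gamma-\varepsilon^{-4}A_T .
\end{gather*}
Let $\Omega_0\subset\Omega$ be defined by the five inequalities
\begin{equation}
\label{eq:Omega0}
\begin{gathered}
S\ge\frac1{23},\qquad L_T+I_T+R\le2\varepsilon,\\
A\le2(m+\omega)\varepsilon^2,\qquad L_{TH}\le\frac{2\gamma\varepsilon^2}{\theta},
\qquad A_T\le4\gamma\varepsilon^4 .
\end{gathered}
\end{equation}
Every solution in $\Omega$ enters $\Omega_0$, and satisfies \eqref{eq:Omega0}
strictly at all later times.

Set $x=I_H$, $z=R_H$, $w=C_H$, and use the notation \eqref{eq:notation}. In $\Omega_0$
the vector $(S,x,y,z,w)$ belongs to $\Delta$, and $N=M+O(\varepsilon)$. Adding the
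equations for $L_{TH}$, $I_{TH}$ and $A_T$ cancels $k_2$ and $\alpha_2$ and gives
the exact identity
\begin{equation}
\label{eq:yexact}
\dot y=f(x+z)+\lambda_HI_T-2L_{TH}-(\gamma+\omega+1+\varepsilon^2)I_{TH}
-(1+\varepsilon^{-2})A_T .
\end{equation}
Substituting \eqref{eq:family} and \eqref{eq:Omega0} in \eqref{eq:model} and
\eqref{eq:yexact}, and using $\gamma^2\varepsilon^2\le\varepsilon$, we find in $\Omega_0$
\begin{equation}
\label{eq:reduced}
\begin{cases}
\dot S=1-S-n+O(\varepsilon),\\
\dot x=n-mx-fx+O(\varepsilon),\\
\dot y=f(x+z)-(\gamma+\omega+1)y+\lambda_HI_T+O(\gamma^2\varepsilon^2),\\
\dot z=\gamma y-fz-(\omega+1)z+O(\varepsilon),\\
\dot w=\omega y-w+O(\varepsilon).
\end{cases}
\end{equation}
Moreover, $J=y+I_T-L_{TH}$, so that $f=\gamma Y+O(\gamma\varepsilon)$. The terms
containing $f$ cancel exactly in $\dot P$ and $\dot M$. This gives the next lemma.

\begin{lemma}
\label{lem:reduction}
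Along solutions in $\Omega_0$, the equations \eqref{eq:sub} hold with errors
$O(\gamma\varepsilon)$, and the equations \eqref{eq:PM} hold with errors
$O(\varepsilon)$. In particular, $\dot X=O(1)$.
\end{lemma}

\subsection{Persistence}

\begin{proposition}
\label{prop:waves}
For every sufficiently large $\gamma$ there is $\varepsilon(\gamma)>0$ such that,
for $0<\varepsilon<\varepsilon(\gamma)$, a relative neighborhood of
$\pi(\gamma,\varepsilon)$ in $\Pi$ is contained in $\cW$.
\end{proposition}

\begin{proof}
Fix $\gamma$ as in Lemma~\ref{lem:cycle}, with $\gamma^{-3}<\theta/50$. For a solution
of \eqref{eq:sub} and a time $t$, consider the smallest margin by which the
inequalities \eqref{eq:B} and $\max_{[0,t]}y\ge\theta/50$ hold. Its maximum over
$t\in[\theta^{3/2},1]$ depends continuously on the initial state. It is positive on
$B$ by Lemma~\ref{lem:cycle}, and so it has a positive lower bound on $B$.

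Let $\widetilde B$ be the set of states in $\Omega_0$ with $(S,x,y,z,w)\in B$.
It is compact and has nonempty interior. The vector field \eqref{eq:sub} is Lipschitz
on $\Delta$. By Lemma~\ref{lem:reduction} and Gronwall's inequality, the distance on
$[0,1]$ between $(S,x,y,z,w)$ and the solution of \eqref{eq:sub} with the same initial
value tends to zero with $\varepsilon$, uniformly over initial states in
$\widetilde B$. Therefore the following holds for small $\varepsilon$.
\begin{itemize}
\item[($*$)] Every solution of \eqref{eq:model} that starts in $\widetilde B$ has a time
$t_2\in[\theta^{3/2},1]$ at which \eqref{eq:B} and \eqref{eq:Omega0} hold strictly,
and $\max_{[0,t_2]}y>\theta/50$.
\end{itemize}
Now fix $\varepsilon$ and $\widetilde B$. The same argument with margins shows that
($*$) remains true for all parameters in $\Pi$ close to $\pi(\gamma,\varepsilon)$.

By ($*$), a solution that starts in $\widetilde B$ returns to $\widetilde B$
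indefinitely, at intervals of length between $\theta^{3/2}$ and $1$. At the return
times, $C_H$ and $y$ obey the lower bounds in \eqref{eq:B}. In between they decay
at most exponentially, so both stay away from zero. Finally,
$\liminf y\le\gamma^{-3}<\theta/50\le\limsup y$.
\end{proof}

\subsection{Global stability of the disease-free equilibrium}

We now let $\varepsilon$ be a power of $1/\gamma$. The class $L_T$ then keeps TB at
a polynomially small level. This removes the delay in \eqref{eq:entryexit},
and with it the waves.

\begin{proposition}
\label{prop:elim}
For every integer $k\ge3$, we have $\pi(\gamma,\gamma^{-k})\in\cE$ for all
sufficiently large $\gamma$.
\end{proposition}

\begin{proof}
Let $\varepsilon=\gamma^{-k}$ and $\sigma=\theta^2/20000$. Here $o$ refers to
$\gamma\to\infty$ and is uniform over solutions in $\Omega_0$. The word
\emph{eventually} means for all large $t$, where the bound on $t$ may depend on
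$\gamma$ and on the solution. We may assume that the solution starts in $\Omega_0$.

Since $\omega\ge m$, Lemma~\ref{lem:reduction} gives $\dot P\le n-mP+O(\varepsilon)$.
So eventually $P\le21/m$, and hence
\begin{equation}
\label{eq:half}
P/M\le1/2 .
\end{equation}
Since $n\le20(P+w)$, the function $W=P+40w$ satisfies
\begin{equation}
\label{eq:W}
\dot W\le-\tfrac12W+40\omega y+O(\varepsilon).
\end{equation}
We also have $f(x+z)=\gamma(y+I_T-L_{TH})(X-Y)M/N$, with $0\le X-Y\le1/\theta$.
The third equation of \eqref{eq:reduced} therefore takes the form
\begin{equation}
\label{eq:yleak}
\dot y=\gamma y\left(X-Y-1+o(1)\right)+\gamma I_T\left(X-Y+o(1)\right)
+o(\gamma\varepsilon).
\end{equation}

\emph{Step 1: eventually, $X(t)\ge1$ implies $I_T(t)\ge c\,\varepsilon$.}
If $X(t)\ge1$, then $W(t)\ge\theta/23$. For $0<s_0<s_1\le t$, integration of
\eqref{eq:W}, with $y\le1$ and $W\le40$, gives
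\[
\frac{\theta}{23}\le40e^{-s_1/2}+40\omega s_0
+40\omega\int_{s_0}^{s_1}y(t-s)\,ds+O(\varepsilon).
\]
Choose $s_0$ small and $s_1$ large, depending only on $\theta$. Since $J\ge y-o(1)$,
we obtain $\int_{s_0}^{s_1}J(t-s)\,ds\ge c$. From \eqref{eq:model},
\[
\dot L_T\ge\frac{\varepsilon J}{23}-3L_T,\qquad \dot I_T\ge L_T-23I_T .
\]
Hence, with a new constant $c$,
\[
I_T(t)\ge\frac{\varepsilon}{23}\int_{s_0}^{s_1}s\,e^{-23s}J(t-s)\,ds\ge c\,\varepsilon .
\]

\emph{Step 2: eventually, $X\le1+2\sigma$.} Let $t$ be large and suppose that
$X(t)\ge1+2\sigma$. Put $h=\gamma^{-1/2}$ and $y_*=\sigma\theta/46$. As $\dot X=O(1)$,
we have $X\ge1+\sigma$ on $[t-2h,t]$, and Step~1 applies there. When $y\le y_*$ on this
interval, we have $Y\le\sigma/2$, and \eqref{eq:yleak} gives
\[
\dot y\ge\frac{\gamma\sigma}{4}\,(y+c\,\varepsilon).
\]
Because $\varepsilon=\gamma^{-k}$, we have
$c\,\varepsilon\,(e^{\gamma\sigma h/4}-1)>1$ for large $\gamma$. This is the only place
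where a lower bound for $\varepsilon$ is needed. It follows that $y\ge y_*$ on
$[t-h,t]$. There $f\ge c\gamma$ and $\dot x\le21-c\gamma x$, so $x(t)=o(1)$.

Let $g=P/M=\theta X$. At time $t$ we have $\theta\le g\le1/2$, by \eqref{eq:half}.
Using \eqref{eq:PM}, $M\le1$, $z\le P$ and $x(t)=o(1)$, we find
\[
\frac{\dot P}{M}\le20-\omega g+o(1),\qquad -\frac{\dot M}{M}\le\omega g+o(1).
\]
Therefore
\[
\dot g=\frac{\dot P}{M}-g\,\frac{\dot M}{M}\le20-\omega g(1-g)+o(1)
\le21-\frac1{2\theta}\le-1 .
\]
Thus $\dot X\le-1/\theta$ at all large times with $X\ge1+2\sigma$, which proves the claim.

\emph{Step 3: eventually, $x+z\le\theta N/2$.} If $y\ge4\sigma\theta$, then
$Y\ge4\sigma$. At large times, Step~2 and \eqref{eq:yleak} then give
$\dot y\le-\gamma\sigma y+O(\gamma\varepsilon)\le-1$. So eventually
$y\le4\sigma\theta$. By \eqref{eq:W},
\[
\limsup_{t\to\infty}W\le320\,\omega\sigma\theta+o(1)
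=0.016\,\theta+o(1)<\frac{\theta}{46}.
\]
The claim follows from $x+z\le W$ and $N\ge1/23$.

\emph{Step 4: convergence.} From here on we use the exact equations. By Step~3,
eventually $f(x+z)\le\gamma J/2$. Then \eqref{eq:yexact} and \eqref{eq:model} give
\begin{gather*}
\dot y\le\frac\gamma2J+20I_T-\gamma(I_{TH}+A_T)-L_{TH},\\
\dot L_T+\dot I_T\le\varepsilon J-L_T-I_T .
\end{gather*}
For large $\gamma$, the function $U=y+\gamma(L_T+I_T)$ thus satisfies
\[
\dot U\le-\frac\gamma4J-L_{TH}-\gamma L_T\le-\frac U4 .
\]
So $y$, $L_T$ and $I_T$ tend to zero, and hence so do $R$ and $R_H$. Since $S+R\le N$,
the vector $(I_H,A,C_H)$ is a subsolution of the linear system given by its block of
the Jacobian at $\Xi_0$, with a forcing term that tends to zero. By \eqref{eq:Rfamily},
$R_1<1$, so this vector tends to zero by comparison. Finally, $S\to1$.
\end{proof}

\subsection{Nonexistence of an algebraic threshold}

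\begin{theorem}
\label{thm:main}
Let $0<\bar R\le1$ and let $\cG\subset\R^{28}$ be semialgebraic. There is an open ball
$\cO\subset\Pi$, on which $R_0<\bar R$, such that one of the following holds:
\begin{itemize}
\item[(i)] $\cO$ is contained in $\cG$, and every parameter in $\cO$ has recurrent waves;
\item[(ii)] $\cO$ is disjoint from $\cG$, and for every parameter in $\cO$ the
equilibrium $\Xi_0$ is globally asymptotically stable in $\Omega$.
\end{itemize}
In particular, neither $\cE$ nor $\cE\cap\{R_0<\bar R\}$ is semialgebraic,
even up to a set of measure zero.
\end{theorem}

\begin{proof}
Choose $m\ge1000$ with $20/m<\bar R$, and then $\theta$ as above. Let $\cG_1$ be the
interior of $\cG\cap\Pi$ in $\R^{28}$, and let $\cG_2$ be the closure of $\cG_1$.
As $\pi$ is rational, the set of pairs $(\gamma,\varepsilon)$ with
$\pi(\gamma,\varepsilon)\in\cG_2$ is semialgebraic. Apply Lemma~\ref{lem:horn} to it,
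obtaining $\gamma_0$ and $k$.

Take $\gamma\ge\gamma_0$ so large that Propositions~\ref{prop:waves}
and~\ref{prop:elim} apply, and that \eqref{eq:Rfamily} gives $R_0<\bar R$ for all
$\varepsilon\le\gamma^{-k}$. Put
\[
\pi_E=\pi(\gamma,\gamma^{-k}),\qquad \pi_W=\pi(\gamma,\varepsilon)
\quad\text{with}\quad 0<\varepsilon<\min\{\gamma^{-k},\varepsilon(\gamma)\}.
\]
By the two propositions and Lemma~\ref{lem:open}, these points have relative
neighborhoods in $\Pi$ that lie in $\cE$ and in $\cW$, respectively, and on which
$R_0<\bar R$. By Lemma~\ref{lem:horn}, either both points belong to $\cG_2$
or neither does.

If both do, then the neighborhood of $\pi_W$ meets the open set $\cG_1$, and (i) follows.
If neither does, then the neighborhood of $\pi_E$ contains an open ball disjoint from
$\cG_2$, because $\Pi$ is convex with nonempty interior. In this ball $\cG$ has empty
interior, so it is nowhere dense there. A smaller ball then satisfies (ii).
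\end{proof}

\begin{corollary}
\label{cor:formula}
There is no semialgebraic function $\mathcal R:\Pi\to\R$ such that, for almost every
admissible parameter, $\Xi_0$ attracts all of $\Omega$ if and only if $\mathcal R<1$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\cG=\{\mathcal R<1\}$.
\end{proof}

In the same way, no finite combination of the conditions listed in
Remark~\ref{rem:tools} characterizes elimination on $\Pi$.

\begin{corollary}
\label{cor:hidden}
For every $\bar R\in(0,1]$ there is an open ball of admissible parameters for which
$R_0<\bar R$, the only equilibrium in $\Omega$ is $\Xi_0$, and there are recurrent waves.
\end{corollary}

\begin{proof}
Let $\cG$ be the set of parameters in $\Pi$ for which $\Xi_0$ is the only equilibrium
in $\Omega$. It is semialgebraic by the Tarski--Seidenberg theorem. It contains $\cE$,
so alternative (ii) of Theorem~\ref{thm:main} is impossible.
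\end{proof}

\begin{remark}
Corollary~\ref{cor:hidden} describes something that a backward bifurcation analysis
cannot detect. Reducing transmission until $R_0<1$ and all endemic equilibria have
disappeared does not guarantee elimination in \eqref{eq:model}.
\end{remark}

% -------------------------------------------------------

\section{Optimal treatment for elimination}
\label{sec:control}

We now regard $\delta$, $\psi$ and $\beta_2'$ as unknown and ask for elimination for
all their values. As in \cite{ST15}, we replace $(p,q)$ in \eqref{eq:model} by
a measurable control $u(t)=(u_1(t),u_2(t))$. It takes values in a nonempty compact set
\[
\cU\subset\{u\in\R^2_+ : u_1+u_2\le0.95\}.
\]
The whole triangle gives the controls of \cite{ST15}, and a single point gives the
uncontrolled model. All other parameters are fixed at admissible values.

Put $\kappa=k_1/C_4$ and
\begin{gather*}
v_A=\frac{\beta_2\eta_A+\alpha_1}{C_2},\qquad
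v_C=\frac{\beta_2\eta_C+\omega_1}{C_3},\qquad
v_T=\frac{\kappa\beta_1+\beta_2\eta_A+\alpha_2}{C_8},\\
v_R=\max\left\{\frac{\beta_2+\omega_2v_A}{\omega_2+\mu},\
\frac{\beta_2+k_2+r\tau_3v_C}{k_2+r\tau_3+\mu}\right\},\\
v_L=\frac{\beta_2+k_2+r\tau_3v_C+(1-r)\tau_3v_R}{C_6}.
\end{gather*}
Define
\begin{equation}
\label{eq:R3}
R_3(u)=\frac{\kappa\beta_1+\beta_2
+\rho_2\left[u_1v_C+u_2v_R+(1-u_1-u_2)v_T\right]}{C_7}.
\end{equation}
Let $\bar u$ minimize $R_3$ over $\cU$, and put
\[
R^*=\max\{R_1,R_2,R_3(\bar u)\}.
\]
None of these quantities depends on $\delta$, $\psi$ or $\beta_2'$.

\begin{remark}
The number $R_3$ is a type reproduction number in the sense of \cite{Roberts}.
It counts the entries into $I_{TH}$ caused by one entry, in the limit where individuals
in $I_T$ and $I_H$ acquire the other infection at once. The maximum in $v_R$ selects
the worse of no TB reinfection and immediate TB reinfection. The transmission terms
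of TB and HIV are added in $R_3$, whereas $R_0$ takes a maximum.
\end{remark}

We use a linear Lyapunov function, a standard device for disease-free equilibria
(see, e.g., \cite{Shuai}). Its weights are chosen so that $\delta$ and $\psi$ drop out:
\[
V=\kappa L_T+I_T+I_H+I_{TH}+v_AA+v_CC_H+v_LL_{TH}+v_RR_H+v_TA_T .
\]
Let $Z=N-S-R$ be the number of infected individuals. The function $V$ lies between
two positive multiples of $Z$. Put $a=(\omega_2+\mu)v_R-\beta_2-\omega_2v_A$,
and note that
\[
C_6(v_R-v_L)=(k_2+r\tau_3+\mu)v_R-(\beta_2+k_2+r\tau_3v_C).
\]
By the definition of $v_R$, both $a$ and $v_R-v_L$ are nonnegative, and at least one
of them is zero. In $\dot V$ we write $S+R=N-Z$ and $S+\beta_1'R=N-Z-(1-\beta_1')R$,
and expand the linear expressions $\lambda_TN$ and $\lambda_HN$. The coefficients of
$L_T$, $A$, $C_H$, $L_{TH}$ and $A_T$ vanish, and we obtain
\begin{equation}
\label{eq:Vdot}
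\begin{split}
\dot V={}&D(R_1-1)I_H+C_5(R_2-1)I_T+C_7(R_3(u)-1)I_{TH}-aR_H\\
&-(v_R-v_L)\beta_2'\lambda_TR_H-\kappa\lambda_T\left(Z+(1-\beta_1')R\right)-\lambda_HZ .
\end{split}
\end{equation}

\begin{theorem}
\label{thm:control}
\begin{itemize}
\item[(a)] If $R^*\le1$, then the constant control $\bar u$ makes $\Xi_0$ globally
asymptotically stable in $\Omega$, for all $\delta,\psi,\beta_2'\ge1$.
\item[(b)] If $R^*>1$, then there are $\delta,\psi,\beta_2'\ge1$ and an initial state
in $\Omega$ from which no control with values in $\cU$ gives convergence to $\Xi_0$.
\item[(c)] If $R_3(\bar u)>1$ and $b>0$, then there are $\delta,\psi,\beta_2'\ge1$ and
$b'>0$ such that $I_{TH}(t)\ge b'$ for all $t\ge0$, for every control with values in
$\cU$ and every initial state in $\Omega$ with $I_{TH}(0)\ge b$.
\end{itemize}
\end{theorem}

\begin{proof}
Here $c$ and $K$ denote positive constants that do not depend on $\delta$, $\psi$,
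$\beta_2'$, the control or the solution. Differential inequalities hold almost everywhere.

(a) By \eqref{eq:Vdot}, $\dot V\le-(\kappa\lambda_T+\lambda_H)Z\le-c(Z-L_T)^2$.
So $Z-L_T$ is square integrable. It is also Lipschitz, and hence it tends to zero.
The equation for $L_T$ then gives $Z\to0$. As $V$ is nonincreasing, $Z(t)\le KZ(0)$.
Both $\xi=R$ and $\xi=\Lambda/\mu-N$ satisfy $\dot\xi\le KZ-\mu\xi$. Stability and
convergence follow.

(c) Let $\Gamma\ge1$ be a large number, to be chosen last. Take $\delta=\psi=\Gamma$.
Take $\beta_2'=\Gamma$ if $a>0$, and $\beta_2'=1$ if $a=0$. In both cases
$(v_R-v_L)\beta_2'\le K$. Put $Q=I_H+I_T+aR_H$. Since $\dot N\ge\Lambda-KN$, we have
$N\ge c$ for $t\ge1$. As $R_3(u)\ge R_3(\bar u)>1$, identity \eqref{eq:Vdot} yields
\begin{equation}
\label{eq:Vlower}
\dot V\ge c\,I_{TH}-KQ-KV(Z+R),\qquad t\ge1 .
\end{equation}
The terms containing $\delta$, $\psi$ and $\beta_2'$ cancel in $\dot Z$,
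so $|\dot Z|\le KZ$.

Let $\ell\ge1$ and $t\ge1$, and suppose that
\begin{equation}
\label{eq:fast}
\Gamma\lambda_T\ge\ell\quad\text{and}\quad\Gamma\lambda_H\ge\ell
\quad\text{on }[t-1,t].
\end{equation}
Then $\dot Q\le KZ-\ell Q$ on this interval, and so $Q(t)\le KV(t)/\ell$. Next, put
\begin{gather*}
G_0=I_{TH},\qquad G_1=G_0+I_T+I_H+L_{TH}+A_T,\\
G_2=G_1+L_T+A+C_H,\qquad G_3=G_2+R_H=Z .
\end{gather*}
No flow containing $\Gamma$ leaves any of these groups. By \eqref{eq:fast}, each class
added in passing from $G_j$ to $G_{j+1}$ flows into $G_j$ at a rate at least $c$.
Thus, on $[t-1,t]$,
\[
\dot G_j\ge cG_{j+1}-KG_j\quad(j=0,1,2),\qquad \dot G_3\ge-KG_3 .
\]
Successive integration gives $I_{TH}(t)\ge c^3e^{-K}Z(t-1)/6$. Hence
\begin{equation}
\label{eq:harnack}
I_{TH}(t)\ge c_1V(t),
\end{equation}
where $c_1\in(0,1]$ is independent of $\ell$ and $\Gamma$. We can therefore fix $\ell$
so large that \eqref{eq:Vlower} and \eqref{eq:fast} imply
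$\dot V\ge V\left(2c_2-K(Z+R)\right)$ at time $t$, for a constant $c_2>0$.

From $\dot R\le KZ-\mu R$ and $|\dot Z|\le KZ$ we get, for $t\ge t_0\ge1$,
\[
R(t)\le\frac\Lambda\mu e^{-\mu t_0}+Kt_0e^{Kt_0}Z(t).
\]
Choose $t_0$ large, and then $\nu\in(0,be^{-C_7t_0})$ small, so that $t\ge t_0$,
$V(t)\le\nu$ and \eqref{eq:fast} together imply $\dot V\ge c_2V$. Finally, choose
$\Gamma$ so large that $\Gamma\lambda_T\ge\ell$ and $\Gamma\lambda_H\ge\ell$ at all
points of $\Omega$ with $I_{TH}\ge b'$, where $b'=c_1\nu/2$.

Let $I_{TH}(0)\ge b$. Since $\dot I_{TH}\ge-C_7I_{TH}$, we have $V\ge I_{TH}>\nu$ on
$[0,t_0]$. Let $[0,t^*)$ be the maximal interval on which $I_{TH}>b'$. Condition
\eqref{eq:fast} holds for $t_0\le t<t^*$, so $V$ cannot fall below $\nu$ on
$[t_0,t^*)$. By \eqref{eq:harnack}, $I_{TH}\ge2b'$ there. Hence $t^*=\infty$.

(b) If $R_3(\bar u)>1$, use (c). Otherwise $R_1>1$ or $R_2>1$. Then the HIV-only or the
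TB-only sub-model has an endemic equilibrium (see \cite[Section~3]{ST15} and
\cite[Theorem~1]{CCF}). At this equilibrium $I_{TH}=0$, so it is a constant solution
for every control.
\end{proof}

\begin{remark}
The function $R_3$ is affine in $u$. When $\cU$ is the whole triangle, we can take
$\bar u=(0.95,0)$, $(0,0.95)$ or $(0,0)$ according to whether $v_C$, $v_R$ or $v_T$
is the smallest of the three. By Theorem~\ref{thm:control}, if elimination can be
achieved for all $\delta,\psi,\beta_2'$ and all initial states, by controls that may
depend on these data and on time, then this one constant control achieves it.
The statement concerns transmission only. It does not address the finite-horizon
quadratic cost of \cite{ST15}.
\end{remark}

% -------------------------------------------------------

\section{Numerical values and discussion}
\label{sec:table}

The simulations of \cite{ST15} use, among others, the values
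\begin{equation}
\label{eq:table}
\begin{gathered}
\mu=1/70,\quad \eta_C=0.9,\quad \eta_A=1.05,\quad \delta=1.03,\quad \phi=\rho_2=1,\\
\rho_1=d_T=0.1,\quad \alpha_1=\alpha_2=d_{TA}=0.33,\quad d_A=r=0.3,\\
\omega_1=0.09,\quad \omega_2=0.15,\quad \tau_3=2,\quad k_2=0.65 .
\end{gathered}
\end{equation}
For these values TB gives no advantage to HIV, and the behavior found in
Section~\ref{sec:full} does not occur.

\begin{proposition}
\label{prop:table}
Assume \eqref{eq:table}, and let the remaining parameters be admissible. If $R_0<1$,
then every solution in $\Omega$ tends to $\Xi_0$, for every control with values in $\cU$.
\end{proposition}

\begin{proof}
Here $R_1=(48.95\ldots)\beta_2$. So $\beta_2<0.02043$, $v_A<0.55$ and $v_C<1.04$. Let
\[
H=I_H+v_AA+v_CC_H+0.97\,I_{TH}+1.02\,(L_{TH}+R_H)+0.52\,A_T .
\]
Since $0.97\,\delta<1$, the nonlinear terms in $\dot H$ add up to at most $\lambda_HN$.
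Expanding this bound, the coefficients of $A$ and $C_H$ vanish, and
\[
\dot H\le D(R_1-1)I_H-0.02\,I_{TH}-0.01\,L_{TH}-0.06\,R_H-0.009\,A_T .
\]
The five classes on the right are integrable and Lipschitz, so they tend to zero.
Then so do $A$ and $C_H$. The pair $(L_T,I_T)$ is a subsolution of the linear system
given by its block of the Jacobian at $\Xi_0$, with a forcing term that tends to zero.
As $R_2<1$, this pair tends to zero. Finally $R\to0$ and $S\to\Lambda/\mu$.
\end{proof}

Thus $R_0<1$ suffices for elimination at the values \eqref{eq:table}. If $\delta$,
$\psi$ and $\beta_2'$ are all unknown, the exact requirement is $R^*\le1$. If one wants
an exact answer for each admissible parameter separately, no algebraic formula gives it.

% -------------------------------------------------------

\section{Final comments and future work}
\label{sec:final}

The family \eqref{eq:family} is far from clinical values. Between waves, the coinfected
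fraction of the population is exponentially small in $\gamma$, so in a population of
realistic size TB would fade out by chance. Theorem~\ref{thm:main} is therefore
a statement about what can be proved for the differential equations \eqref{eq:model},
and not a forecast. It would be useful to know how close to clinical values one can
find persistence without an endemic equilibrium. Our argument also leaves open whether
$\cE$ can be described by a formula that involves exponentials and logarithms.

% -------------------------------------------------------

\end{document}
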